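# Sharp sensitivity bounds and doubly valid inference for marginal structural quantile models

Claude

*Autonomous unpublished manuscript*

**Summary.** Sensitivity analysis for the marginal structural quantile model (MSQM) currently varies a parametric confounding function, and says nothing about other confounding of the same size. We solve the nonparametric problem for any number of periods and arbitrary time-varying covariates. First, we find the least total confounding that reconciles the data with any proposed counterfactual distribution. For a proposed quantile, its peak is the absolute value of the quantile estimating function and its area is an excess quantile loss. Second, under period-specific bounds on the confounding function, including bounds on its peak and area, we show that the least favorable confounding is an isotonic regression. One backward recursion then gives the sharp identified set of the MSQM. Its bias can be of the order of the square root of the area, whereas the bias of a mean is at most linear. Third, we estimate the sharp bounds so that they remain valid if, in each period, either the propensity score or the outcome model is correct. We give conditions for semiparametric efficiency and show that two-sided double robustness is impossible.

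## 1. Introduction

Quantile effects of a time-varying treatment are identified under sequential ignorability, which cannot be checked from data. An investigator therefore needs to know how much unmeasured confounding would overturn a finding. Cheng, Hu, and Li (2024) approached this question for the MSQM of Hogan and Lee (2004). Adapting the confounding function of Robins (1999) and Brumback et al. (2004), they measured confounding in each period by a difference of two distribution functions. They summarized its size by its *peak*, a Kolmogorov distance, and its *area*, a 1-Wasserstein distance. Their analysis leaves three difficulties. It covers only bell-shaped confounding functions, the number of sensitivity parameters grows with the number of periods, and their bias-corrected estimators all require correct propensity scores.

Sharp bounds are available in neighboring problems. For one period, Kline and Santos (2013) bounded quantiles under a Kolmogorov constraint. The worst-case probability over a single Wasserstein ball is known from robust optimization (Blanchet and Murthy, 2019; Gao and Kleywegt, 2023), where isotonic projections also appear (Bernard et al., 2024). Wang (2026) bounded transported quantile effects of a point treatment. For several periods, Bonvini et al. (2022) studied sensitivity of marginal structural mean models. Tan (2025) expressed sharp bounds on means under density-ratio constraints as convex programs, leaving estimation for future work; see also Shen et al. (2026). For a point treatment, Dorn et al. (2025) and Jin et al. (2022) constructed *doubly valid* bounds, which may be conservative but remain valid when one nuisance model is wrong. To our knowledge, none of these results gives sharp longitudinal bounds under peak or area constraints. The obstacle is that each constraint is centered at an unidentified distribution, which depends on the confounding in all later periods.

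In this article we resolve all three difficulties. Section 3 shows that, when confounding is totaled over periods, the longitudinal problem reduces exactly to a perturbation of one distribution. Section 4 contains the main result, an explicit least favorable confounding function under constraints imposed in every period and at every history. Section 5 develops doubly valid and efficient inference. Section 6 illustrates how far a parametric analysis can understate the worst case. Proofs are in the Appendices.

## 2. Marginal Structural Quantile Model with Unmeasured Confounding

We observe $n$ independent copies of $O=(L_1,A_1,\dots,L_K,A_K,Y)$, with covariate vectors $L_k$, binary treatments $A_k$ and a real outcome $Y$. Overbars denote histories, and $\bar L_0$ is empty. Let $Y_a$ be the potential outcome under regimen $a\in\{0,1\}^K$. For $q\in(0,1)$, the MSQM states that $h(a;\theta)$ is a $q$-th quantile of $Y_a$:

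$$
P\{Y_a<h(a;\theta)\}\le q\le P\{Y_a\le h(a;\theta)\}\quad\text{for all }a. \tag{1}
$$

Discrete baseline effect modifiers can be handled by working within their strata.

Fix $a$, which we often suppress in the notation. Write $\pi_k=P(A_k=a_k\mid\bar A_{k-1}=\bar a_{k-1},\bar L_k)$ and $\bar\pi_K=\prod_k\pi_k$. We assume (A1) *consistency*, $Y_a=Y$ when $\bar A_K=a$, and (A2) *positivity*, $0<\pi_k<1$. Let $P^a$ be the g-formula law of $(\bar L_K,Y)$, with expectation $E^a(W)=E\{\mathbb I(\bar A_K=a)W/\bar\pi_K\}$. Let $F_k^g$ be the law of $Y$ given $\bar L_k$ under $P^a$, and put $F^g=F_0^g$. We use the same symbol for a finite measure on $\mathbb R$ and its distribution function.

Among units with history $(\bar A_{k-1}=\bar a_{k-1},\bar L_k)$, let $F_k$ be the law of $Y_a$ for those with $A_k=a_k$, and $G_k$ its law for those with $A_k\ne a_k$. The confounding function of Cheng et al. (2024) is $c_k=F_k-G_k$. Writing $F_0$ for the marginal law of $Y_a$, we have

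$$
F_K=F_K^g,\qquad F_{k-1}=E^a\{\pi_kF_k+(1-\pi_k)G_k\mid\bar L_{k-1}\}. \tag{2}
$$

A *full-data law* is a joint law of $O$ and all the $Y_a$ that satisfies (A1) and has the given law of $O$. The kernels $G_k$ can be chosen freely, and separately for each regimen. Indeed, given $O$ and $a\neq\bar A_K$, draw $Y_a$ from $G_k$, where $k$ is the first period with $A_k\ne a_k$. Every sharpness statement below is therefore a statement about the recursion (2).

## 3. The Least Confounding Needed to Change a Conclusion

Define the *total confounding* for regimen $a$ by

$$
C_a(z)=\sum_{k=1}^KE^a\{(1-\pi_k)|c_k(z)|\}.
$$

Each period is weighted by the probability of leaving the regimen in that period. We call $\sup_zC_a(z)$ the total peak and $\int C_a$ the total area. Let $\mu(z)=P(\bar A_K=a,Y\le z)$ be the observed part of the law of $Y_a$, and let $\nu=F^g-\mu$ be the part that the g-formula imputes.

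**Theorem 1.** *Every full-data law has $F_0-\mu$ nondecreasing and $C_a\ge|F_0-F^g|$. Conversely, let $H$ be any distribution function with $H-\mu$ nondecreasing. There is a full-data law with $F_0=H$ and*

$$
C_a(z)=|H(z)-F^g(z)|\quad\text{for all }z.
$$

*This can be achieved for all regimens at once, with a separate $H$ for each.*

The inequality comes from the usual bias formula (Robins, 1999). The converse says that nothing is lost in it. Under bounds $r$ and $b$ on the total peak and area, the identified set for the whole law of $Y_a$ is thus exactly

$$
\Big\{H:\ H-\mu\text{ nondecreasing},\ \ \sup|H-F^g|\le r,\ \ \int|H-F^g|\le b\Big\}.
$$

Two sensitivity parameters suffice, whatever the value of $K$. For a quantile, the least confounding is explicit.

**Corollary 1.** *A number $h$ can be a $q$-th quantile of $Y_a$ if and only if $\mu(h-)\le q$ and $\mu(\infty)-\mu(h)\le1-q$. In that case, the pointwise smallest total confounding that makes it one is*

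$$
e_h(z)=\begin{cases}\{q-\mu(h)-\nu(z)\}_+,&z\ge h,\\ \{\nu(z)+\mu(h-)-q\}_+,&z<h.\end{cases} \tag{3}
$$

*Its peak is the distance from $q$ to $[F^g(h-),F^g(h)]$. Let $\mathcal A_a(h)=\int e_h$ be its area, and let*

$$
\mathcal E_a(h)=\int_h^\infty(q-F^g)_++\int_{-\infty}^h(F^g-q)_+
$$

*be the excess check loss of $h$ under $F^g$. If $Y$ and $h$ lie in an interval of length $w$, then*

$$
0\le\mathcal A_a(h)-\mathcal E_a(h)\le w\,P(\bar A_K=a).
$$

The feasibility condition is the worst-case bound of Manski (1994). When $\mu$ has no atom at $h$, (3) shows that $\mathcal A_a(h)$ is exactly the excess check loss under $\nu$ at the level $\{q-\mu(h)\}/\nu(\infty)$.

Corollary 1 links sensitivity analysis to model fit. Averaged over regimens, the excess quantile loss of a feasible $\theta$ is within $2^{-K}w$ of the least average area under which (1) holds at $\theta$. That loss defines the estimand of a misspecified MSQM, and it underlies the selection criterion suggested by Cheng et al. (2024). Likewise, the least average area that removes a treatment effect is the infimum of $2^{-K}\sum_a\mathcal A_a\{h(a;\theta)\}$ over feasible null values of $\theta$.

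## 4. Sharp Bounds under Period-Specific Constraints

### 4.1 A nonparametric class of confounding functions

A bound on the total lets confounding concentrate on the most damaging histories. We now bound it in every period and at every history. Let $\psi_k:[0,\infty)\to[0,1]$ be nonincreasing and right-continuous, and put $\Psi_k(x)=\int_0^x\psi_k$. The function $\psi_k$ may depend measurably on $a$ and $\bar L_k$. The sensitivity model is that, almost surely,

$$
\int_B|c_k(z)|\,dz\le\Psi_k(|B|)\quad\text{for all }a,\ k\text{ and Borel sets }B\text{ of finite length }|B|. \tag{4}
$$

The leading case is $\Psi_k(x)=\min(r_kx,b_k)$, with $0<r_k\le1$ and $b_k>0$. Then (4) is the *peak–area model*

$$
\sup_z|c_k(z)|\le r_k,\qquad\int|c_k(z)|\,dz\le b_k.
$$

More generally, $\psi_k$ may be the decreasing rearrangement of the absolute value of any working confounding function. Then (4) allows all shifts, rearrangements, sign changes and averages of that function. The bell curve of Cheng et al. (2024) corresponds to $\psi_k(x)=r_k\exp\{-\pi r_k^2x^2/(4b_k^2)\}$, where $\pi$ is the constant.

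### 4.2 The least favorable confounding function

Fix a threshold $y$. Let $U_a(y)$ be the supremum of $P(Y_a\le y)$ over full-data laws satisfying (4). It is not enough to maximize $G_k(y)$ in each period. Mass that period $k$ moves toward $y$, without reaching it, becomes cheaper for period $k-1$ to move. The recursion must therefore track a function, and the right one is

$$
I_F(x)=\int_y^{y+x}F(z)\,dz,\qquad x\ge0.
$$

For a distribution function $F$, define $T_kF$ to equal $F$ on $(-\infty,y)$, and on $[y,\infty)$ to be the right-continuous function determined by

$$
I_{T_kF}=\text{the greatest convex minorant of }x\mapsto\min\{I_F(x)+\Psi_k(x),\,x\}\text{ on }[0,\infty). \tag{5}
$$

In words, we add $\psi_k(\cdot-y)$ to $F$ to the right of $y$, and restore monotonicity by isotonic regression capped at one. On a grid this is the pool-adjacent-violators algorithm (Barlow et al., 1972). In the peak–area model,

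$$
T_kF(z)=F(z)+\min[r_k,\{\tau-F(z)\}_+],\qquad z\ge y, \tag{6}
$$

where $\tau=\tau(F)$ is the largest number in $[0,1]$ for which the added term has integral at most $b_k$. Now set

$$
F_K^*=F_K^g,\qquad F_{k-1}^*=E^a\{\pi_kF_k^*+(1-\pi_k)T_kF_k^*\mid\bar L_{k-1}\}. \tag{7}
$$

**Theorem 2.** *Under (A1) and (A2), the following hold.*

*(i) The choice $G_k=T_kF_k^*$ satisfies (4), and $U_a(y)=F_0^*(y)$.*

*(ii) Let $V_a(y)$ be the sharp upper bound on $P(Y_a\ge y)$, obtained by applying (i) to $-Y$. Put $\underline Q_a=\inf\{y:U_a(y)\ge q\}$ and $\overline Q_a=\sup\{y:V_a(y)\ge1-q\}$. The set of $\theta$ for which some full-data law satisfies both (1) and (4) is*

$$
\Theta=\{\theta:\ \underline Q_a\le h(a;\theta)\le\overline Q_a\ \text{ for all }a\}.
$$

The rule $T_k$ depends only on $y$ and $\psi_k$. The same rule is least favorable for every number of periods, covariate process and set of propensity scores. For a linear MSQM, $\Theta$ is a polyhedron, so sharp bounds on any quantile causal effect are linear programs.

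**Remark 1.** The least favorable law typically has an atom at $y$, but the bound does not rely on it. Consider the peak–area model with $F_K^g$ continuous. Use the budgets $(1-s)\Psi_k$, and replace the jump of the added term in (6) by a linear ramp on $[y-2sb_k,y]$. This satisfies (4) and leaves the recursion on $[y,\infty)$ unchanged. Since (2) is linear, the bound for these budgets is at least $U_a(y)-s$. Continuous potential outcomes therefore come arbitrarily close to $U_a(y)$.

### 4.3 Accumulation of bias across periods

Let $\Delta=U_a(y)-F^g(y)$ be the sharp bias. By Theorem 2, the sharp bias when only period $k$ is confounded is $\Delta_k=E^a[(1-\pi_k)\{T_kF_k^g(y)-F_k^g(y)\}]$.

**Corollary 2.** *(i) $\max_k\Delta_k\le\Delta\le\sum_k\Delta_k$.*

*(ii) In the peak–area model, let $\bar b=\sum_kE^a\{(1-\pi_k)b_k\}$. If $F^g$ has a density bounded by $\bar f$, then $\Delta\le(2\bar f\,\bar b)^{1/2}$. If $F_k^g$ has density at least $\underline f_k>0$ on $[y,y+(2b_k/\underline f_k)^{1/2}]$, where $\underline f_k$ may depend on $\bar L_k$, then*

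$$
\Delta_k\ge E^a\big[(1-\pi_k)\min\{r_k,(2\underline f_kb_k)^{1/2}\}\big].
$$

Part (i) justifies examining one period at a time, provided the sharp biases are then added on the probability scale. Part (ii) shows that a small area produces bias of the order of its square root. By Theorem 1, the bias of a mean is at most $\bar b$.

## 5. Doubly Valid Estimation and Inference

### 5.1 A sequentially doubly valid estimator

We estimate $U=U_a(y)$ by bounding each $T_k$ from above with an affine map and debiasing that map. Define

$$
f_x(z)=\{1-(z-y)_+/x\}_+\quad(0<x<\infty),\qquad f_0(z)=\mathbb I(z\le y),\qquad f_\infty=1.
$$

Write $F[x]=\int f_x\,dF$, so that $F[x]=I_F(x)/x$ and $F[0]=F(y)$. Put $\kappa_k(x)=\Psi_k(x)/x$, with $\kappa_k(0)=\psi_k(0)$ and $\kappa_k(\infty)=0$.

A *certificate* at $x$ is a finitely supported probability measure $\sigma$ on $[0,\infty]$ with $f_x\le\int f_t\,\sigma(dt)$. Lemma 2 in Appendix B shows that

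$$
(T_kF)[x]=\min_\sigma\int\{F[t]+\kappa_k(t)\}\,\sigma(dt), \tag{8}
$$

where the minimum is over certificates at $x$, and constructs a minimizer with at most two support points.

In the peak–area model we use the following minimizer. Let $\zeta$ and $\xi$ be the first $x\ge0$ at which $F(y+x)$ reaches $\tau-r_k$ and $\tau$, respectively, with $\xi=\infty$ if $\tau=1$.

- If $\zeta=0$, take the point mass at $\max(x,\xi)$.
- If $\zeta>0$ and $x\notin(\zeta,\xi)$, take the point mass at $x$.
- Otherwise, take the law on $\{\zeta,\xi\}$ under which $1/t$ has mean $1/x$.

Let $\hat\pi_k\in[\epsilon,1]$ estimate $\pi_k$, for a fixed $\epsilon>0$, and let the distribution function $\hat F_k$ estimate $F_k^*$. Both are fitted on an independent sample. Put $J_k=\mathbb I(A_k=a_k)$. By (7), $\hat F_{k-1}$ can be obtained by regressing $J_k\hat F_k+(1-J_k)T_k\hat F_k$ on $\bar L_{k-1}$ among units with $\bar A_{k-1}=\bar a_{k-1}$. This iterative conditional regression uses no propensity scores.

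Let $\hat\sigma_{k,x}$ be the minimizer in (8) for $\hat F_k$, and put $\hat\omega_k=(1-\hat\pi_k)/\hat\pi_k$. Starting from $D_{K+1}(x)=f_x(Y)$, define for units with $\bar A_{k-1}=\bar a_{k-1}$

$$
D_k(x)=J_kD_{k+1}(x)+\int\Big[(1-J_k)\{\hat F_k[t]+\kappa_k(t)\}+J_k\hat\omega_k\{D_{k+1}(t)-\hat F_k[t]\}\Big]\hat\sigma_{k,x}(dt). \tag{9}
$$

Let $\hat U$ and $\hat s^2$ be the sample mean and variance of $D_1(0)$. With $\|\cdot\|$ the $L_2(P^a)$ norm, define the errors

$$
\delta_k=\sup_{z\ge y}|\hat F_k(z)-F_k^*(z)|,\qquad\rho_n=\sum_k\|\hat\pi_k-\pi_k\|\,\|\delta_k\|.
$$

Expectations and variances below are conditional on the training sample.

**Theorem 3.** *Under (A1) and (A2), for any model of the form (4),*

$$
-\epsilon^{-K}\rho_n\ \le\ E\hat U-U\ \le\ \epsilon^{-K}\Big(\rho_n+2\sum_kE^a\delta_k\Big).
$$

*Moreover, the following hold.*

*(i) If for each $k$ either $\|\hat\pi_k-\pi_k\|$ or $\|\delta_k\|$ is $o_p(1)$, then $\hat U\ge U-o_p(1)$.*

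*(ii) If every $\|\delta_k\|$ is $o_p(1)$, then $\hat U\to U$ in probability.*

*(iii) If $\rho_n=o_p(n^{-1/2})$ and the variance of $D_1(0)$ is bounded away from zero, then*

$$
\liminf_nP\big(U\le\hat U+z_{1-\alpha}\,\hat s/\sqrt n\big)\ge1-\alpha,
$$

*where $z_{1-\alpha}$ is the standard normal quantile.*

No density or smoothing assumption is needed. To obtain a confidence set for the MSQM, retain $\theta$ if, for all $a$, the upper limits for $U_a\{h(a;\theta)\}$ and $V_a\{h(a;\theta)\}$ are at least $q$ and $1-q$. Compute each limit at level $\alpha/2^{K+1}$. Under the conditions of (iii), this set covers each point of $\Theta$ with asymptotic probability at least $1-\alpha$. Under those of (ii), it excludes each point outside $\Theta$ with probability tending to one.

**Remark 2.** The same construction restores full double robustness for a specified confounding function. In (9), take $x=0$, let $\hat\sigma_{k,0}$ be the point mass at zero, replace $\kappa_k$ by $-c_k(y)$, and let $\hat F_k$ estimate $F_k$. The absolute bias for $F_0(y)$ is then at most $\epsilon^{-K}\rho_n$. The essential change from Cheng et al. (2024) is that $c_k$ is multiplied by the observed $1-J_k$ and not by its fitted probability.

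### 5.2 Efficiency and the limit of double robustness

Consider the peak–area model with constant $r_k$ and $b_k$. Let $\tau_k$ and $\xi_k$ be the values of $\tau$ and $\xi$ for $F_k^*$, and put $m_k=|F_k^*(y)+r_k-\tau_k|$. We use two further conditions.

- (B1) For some $\gamma\in(0,1]$, almost surely $\pi_k\ge\epsilon$ and $F_k^*$ has a density in $[\gamma,1/\gamma]$ on $(y,y+\xi_k+\gamma)$.
- (B2) $m_k>0$ almost surely.

Condition (B2) excludes exact ties between the peak and area constraints.

**Theorem 4.** *(i) Suppose that (A1), (A2), (B1) and (B2) hold, that $\rho_n=o_p(n^{-1/2})$, and that for each $k$*

$$
\|\hat\pi_k-\pi_k\|+\|\delta_k\|=o_p(1),\qquad E^a\{\delta_k\min(1,\delta_k/m_k)\}=o_p(n^{-1/2}).
$$

*Let $D$ be $D_1(0)$ evaluated at the true nuisance functions. Then*

$$
\hat U-U=n^{-1}\sum_{i=1}^n\{D(O_i)-U\}+o_p(n^{-1/2}),
$$

*and $D-U$ is the efficient influence function of $U$ in the nonparametric model. If only the area is constrained, so that $r_k=1$, then (B2) follows from (B1), and the last rate condition holds whenever $\|\delta_k\|=o_p(n^{-1/4})$.*

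*(ii) Let $K=1$, $a=1$, $r_1=1$, $b_1=b\le1/64$, $y=1/4$ and $\delta\le1/4$. Consider the laws with $L_1$ uniform on $[0,1]$, $\pi_1=1/2$, and $F_1^g$ within Kolmogorov distance $\delta$ of the uniform law on $[0,1]$. For every $n$ and every estimator $\tilde U$, the supremum over these laws of $P(|\tilde U-U|\ge b^{1/2}\delta^2/6)$ is at least $1/2$.*

Part (ii) holds with the propensity score known. Hence no estimator of the sharp bound has an error controlled by sampling noise and the product of the two nuisance errors alone. The one-sided form of Theorem 3 and the squared outcome error in Theorem 4(i) are both unavoidable.

## 6. Numerical Illustration

Cheng et al. (2024) estimated a median effect of antihypertensive treatment of $-6.2$ mmHg. Within their bell-shaped family, they reported that its sign survives baseline confounding with peak below $0.1$ or area below $2$.

Consider a stylized one-period study with no covariates, $\pi_1=1/2$, and normal outcomes with standard deviation $26.5$. This matches the interquartile range of their fit for untreated patients. By (6), moving the median of one arm by $d$ requires peak $2\Phi(d/26.5)-1$ and area $d\{2\Phi(d/26.5)-1\}$, where $\Phi$ is the standard normal distribution function.

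An area of $2$ then moves each median by $8.2$ mmHg and the effect by $16.4$ mmHg. A location shift with the same area moves the effect by about $2$ mmHg. Taking $d=3.1$ shows that peak $0.093$ and area $0.29$ suffice to remove an effect of $6.2$ mmHg. This is not a reanalysis of their data, since prognostic covariates can tighten the bounds. It does show that robustness within a parametric family does not imply robustness to all confounding of the same peak or area.

## 7. Discussion

Sensitivity analysis for quantile effects of a time-varying treatment does not need a parametric confounding function. Under a bound on total confounding, it requires only $F^g$ and the observed outcomes of those who followed the regimen. Under period-specific bounds, it requires one isotonic regression at each step of an iterative conditional regression.

Three limitations remain. Theorem 2 is sharp jointly over regimens but for one quantile level at a time, because the least favorable law depends on $y$; Theorem 1 has no such restriction. The constants in Theorem 3 grow exponentially in $K$, as is usual with inverse probability weights. Finally, efficiency is established only for the peak–area model, and we have not studied finite-sample performance.

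## Appendix A. Proofs for Section 3

*Proof of Theorem 1.* By (A1), $F_0(z)-\mu(z)=P(\bar A_K\ne a,Y_a\le z)$, which is nondecreasing. Iterating (2) with $G_k=F_k-c_k$ gives

$$
F_0=F^g-\sum_kE^a\{(1-\pi_k)c_k\}, \tag{10}
$$

so $|F_0-F^g|\le C_a$.

For the converse, note that $\mu(z)=E^a\{\bar\pi_K\mathbb I(Y\le z)\}$ and $\nu(z)=E^a\{(1-\bar\pi_K)\mathbb I(Y\le z)\}$. By (A2), $\nu$ and $F^g$ have the same null sets. The measures $\nu$ and $H-\mu$ have equal positive mass. Let $\Lambda$ be the Markov kernel of their increasing (quantile) coupling. Enlarge $P^a$ by drawing $Y'\sim\Lambda(\cdot\mid Y)$, and let $G_k$ be the law of $Y'$ given $\bar L_k$.

Put $w_k=\prod_{j>k}\pi_j$. Backward induction in (2), using $w_K=1$ and $w_{k-1}=\pi_kw_k$, gives

$$
F_k(z)=E^a\{w_k\mathbb I(Y\le z)+(1-w_k)\mathbb I(Y'\le z)\mid\bar L_k\}.
$$

Hence $F_0=\mu+\nu\Lambda=H$, and

$$
c_k(z)=E^a[w_k\{\mathbb I(Y\le z)-\mathbb I(Y'\le z)\}\mid\bar L_k].
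$$

For each $z$, under an increasing coupling the difference of indicators is either almost surely nonnegative or almost surely nonpositive. All terms in (10) therefore have the same sign, and $C_a=|H-F^g|$. The regimens can be treated separately, as noted in Section 2. ∎

*Proof of Corollary 1.* Suppose that $H(h-)\le q\le H(h)$ and that $H-\mu$ is nondecreasing. Then $(H-\mu)(z)\ge q-\mu(h)$ for $z\ge h$, and $(H-\mu)(z)\le q-\mu(h-)$ for $z<h$. Letting $z\to\pm\infty$ gives the feasibility conditions. Subtracting $\nu(z)$ gives $|H-F^g|\ge e_h$.

Conversely, assume feasibility.

- If $F^g(h)<q$, let $H-\mu$ equal $\nu$ below $h$ and $\max\{\nu,q-\mu(h)\}$ from $h$ onward.
- If $F^g(h-)>q$, let it equal $\min\{\nu,q-\mu(h-)\}$ below $h$ and $\nu$ from $h$ onward.
- Otherwise, take $H=F^g$.

In each case $H$ is a distribution function with $q$-th quantile $h$, the function $H-\mu$ is nondecreasing, and $|H-F^g|=e_h$. Theorem 1 gives attainment, and the peak is read from (3).

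Replacing $\mu(h)$ and $\mu(h-)$ in (3) by $\mu(z)$ gives the integrand of $\mathcal E_a$. This lowers $e_h$ by between $0$ and $\mu(\infty)=P(\bar A_K=a)$. By feasibility, $e_h$ vanishes outside the closed interval containing $Y$ and $h$. ∎

## Appendix B. Proofs for Section 4

We drop the index $k$ in the two lemmas.

**Lemma 1.** *$TF$ is a distribution function, $TF-F$ is nonnegative and nonincreasing on $[y,\infty)$, and $c=F-TF$ satisfies (4). In the peak–area model, (6) holds.*

*Proof.* Let $\Omega(x)=\min\{I_F(x)+\Psi(x),x\}$, and let $I$ be its greatest convex minorant. Since $I_F$ is a convex minorant, $I_F\le I\le\Omega$. Thus $I$ is continuous with $I(0)=0$. Any convex minorant of $\Omega$ on $[0,\infty)$ has slopes at most one. We also use the standard fact that $I$ is affine on any interval where $I<\Omega$.

We claim that $R=I-I_F$ is concave. It lies below $\Omega-I_F=\min(\Psi,x-I_F)$, which is concave. Suppose $R$ falls below one of its chords $\ell$, and let $x_0$ be the smallest minimizer of $R-\ell$ on the chord's interval. Then $x_0$ is interior.

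If $I(x_0)=\Omega(x_0)$, the concave function $\Omega-I_F-\ell$ is nonnegative at both endpoints and negative at $x_0$, which is impossible. If $I(x_0)<\Omega(x_0)$, then $I$ is affine near $x_0$, so $R-\ell$ is concave there. Having a local minimum at $x_0$, it is constant near $x_0$, which contradicts the choice of $x_0$. This proves the claim.

A nonnegative concave function on $[0,\infty)$ is nondecreasing. So the right derivative $R'(x)=(TF-F)(y+x)$ is nonnegative and nonincreasing. On $[y,\infty)$ the function $TF$ is thus nondecreasing, right-continuous and between $F$ and $1$. It is therefore a distribution function. Moreover, $\int_B|TF-F|\le R(|B|)\le\Psi(|B|)$. The map $T$ is measurable in $(F,\Psi)$, because $I(x)$ is the infimum over chords of $\Omega$ with rational endpoints.

For (6), the integral of the added term is finite and continuous in $\tau<1$, and left-continuous at $1$. So the largest $\tau$ exists, and the integral equals $b$ if $\tau<1$. The right side of (6) equals $F+r$ on $[y,y+\zeta)$, equals $\tau$ on $[y+\zeta,y+\xi)$, and equals $F$ afterward. Its integral is a convex minorant of $\Omega$. This minorant equals $\Omega$ on $[0,\zeta]$ and $[\xi,\infty)$, and is affine in between, with slope one if $\xi=\infty$. No convex minorant can exceed it. ∎

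*Proof of Theorem 2.* (i) Lemma 1 gives feasibility. For optimality, take any full-data law satisfying (4). We show by backward induction that $I_{F_k}\le I_{F_k^*}$, which is an equality for $k=K$. If it holds at $k$, then

$$
I_{G_k}(x)\le\min\{I_{F_k}(x)+\Psi_k(x),x\}\le\min\{I_{F_k^*}(x)+\Psi_k(x),x\}.
$$

Since $I_{G_k}$ is convex, (5) gives $I_{G_k}\le I_{T_kF_k^*}$. Now (2) and (7) give the inequality at $k-1$. Finally, divide $I_{F_0}(x)\le I_{F_0^*}(x)$ by $x$ and let $x\downarrow0$.

(ii) The argument above shows that

$$
U_a(y)=\inf_{x>0}\ \sup\ x^{-1}\int_y^{y+x}F_0,
$$

with the supremum over feasible laws. For each $x$ the supremum is continuous in $y$, so $U_a$ is upper semicontinuous. It is also nondecreasing. Hence $U_a(h)\ge q$ if and only if $h\ge\underline Q_a$. Likewise, $V_a(h)\ge1-q$ if and only if $h\le\overline Q_a$. Both inequalities are necessary for (1).

For sufficiency, the attainable laws $F_0$ form a convex set containing $F^g$, since (2) is linear and (4) is convex. If $F^g(h)<q\le U_a(h)$, a mixture of $F^g$ with the least favorable law has $F_0(h)=q$. The case $F^g(h-)>q$ is symmetric. In the remaining case $h$ is a quantile of $F^g$. Make these choices separately for each regimen. ∎

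**Lemma 2.** *Identity (8) holds, with a measurable minimizer supported on at most two points.*

*Proof.* By (5), $(TF)[t]\le F[t]+\kappa(t)$ for all $t\in[0,\infty]$. Integrating $f_x\le\int f_t\,\sigma(dt)$ against $TF$ proves "$\le$" in (8).

Let $S$ be the set of $t$ where $(TF)[t]=F[t]+\kappa(t)$. It is closed and contains $\infty$. If $x\in S$, take the point mass at $x$. Otherwise, let $x_+=\min(S\cap[x,\infty])$ and $x_-=\max\{(S\cup\{0\})\cap[0,x]\}$.

The law $TF$ has no mass in $(y+x_-,y+x_+)$. Indeed, if $I_{TF}(t)=t$ for some $t>0$, then $TF=1$ on $[y,\infty)$. If not, then $I_{TF}<\Omega$ on $(x_-,x_+)$, so $I_{TF}$ is affine there.

If $x_-=0$, take the point mass at $x_+$. If $x_->0$, take the law on $\{x_-,x_+\}$ under which $1/t$ has mean $1/x$. These are certificates, because $f_t$ is nondecreasing in $t$ and convex in $1/t$. In both cases $\sigma$ is supported in $S$, and $f_x=\int f_t\,\sigma(dt)$ outside $(y+x_-,y+x_+)$. Equality in (8) follows. The points $x_\pm$ are hitting points of a measurable closed set, and so are measurable.

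The same check, with $(\zeta,\xi)$ in place of $(x_-,x_+)$, applies to the explicit certificates of Section 5.1. ∎

*Proof of Corollary 2.* (i) The lower bound holds because confounding in period $k$ alone is feasible. For the upper bound, let $\eta_k=\sup_x(F_k^*[x]-F_k^g[x])$, so that $\eta_K=0$. By (8), and then by the monotonicity in Lemma 1,

$$
(T_kF_k^*)[x]\le(T_kF_k^g)[x]+\eta_k\le F_k^g[x]+\{T_kF_k^g(y)-F_k^g(y)\}+\eta_k.
$$

Hence (7) gives $E^a\eta_{k-1}\le E^a\eta_k+\Delta_k$. Therefore $\Delta\le\eta_0\le\sum_k\Delta_k$.

(ii) For $z\ge y$ we have $F_0^*(z)-F^g(z)\ge\Delta-\bar f(z-y)$. Integrating the positive part and using (10) gives $\Delta^2/(2\bar f)\le\bar b$.

For the lower bound, let $j=\min\{r_k,(2\underline f_kb_k)^{1/2}\}$. The level $F_k^g(y)+j$ is at most one, and in (6) it uses area at most $j^2/(2\underline f_k)\le b_k$. So $\tau(F_k^g)\ge F_k^g(y)+j$, and the claim follows. ∎

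## Appendix C. Proof of Theorem 3

Define the gap of the fitted certificate,

$$
g_k(x)=\int\{F_k^*[t]+\kappa_k(t)\}\,\hat\sigma_{k,x}(dt)-(T_kF_k^*)[x].
$$

By (8), $g_k\ge0$. Also $|\hat F_k[t]-F_k^*[t]|\le\delta_k$ for all $t$, and $\hat\sigma_{k,x}$ is optimal for $\hat F_k$. Hence $g_k\le2\delta_k$.

Let $\beta_k(x)=E\{D_{k+1}(x)\mid\bar A_k=\bar a_k,\bar L_k\}-F_k^*[x]$. Then $\beta_K=0$ and $\beta_0(0)=E\hat U-U$. Take conditional expectations in (9) and subtract (7). Since $\pi_k\hat\omega_k-(1-\pi_k)=\pi_k/\hat\pi_k-1$, we obtain

$$
\begin{aligned}
\beta_{k-1}(x)=E^a\Big[&\pi_k\beta_k(x)+\pi_k\hat\omega_k\int\beta_k\,d\hat\sigma_{k,x}+(1-\pi_k)g_k(x)\\
&+\Big(\frac{\pi_k}{\hat\pi_k}-1\Big)\int(F_k^*[t]-\hat F_k[t])\,\hat\sigma_{k,x}(dt)\ \Big|\ \bar L_{k-1}\Big].
\end{aligned}
$$

The first two terms integrate $\beta_k$ against a nonnegative measure of mass $\pi_k/\hat\pi_k\le1/\epsilon$. The third term is nonnegative. The fourth is at most $|\hat\pi_k-\pi_k|\delta_k/\epsilon$ in absolute value. Iterating and using the Cauchy–Schwarz inequality gives

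$$
-\epsilon^{-K}\rho_n\le E\hat U-U\le\epsilon^{-K}\Big(\rho_n+\sum_kE^a\bar g_k\Big) \tag{11}
$$

for any measurable $\bar g_k\ge\sup_xg_k(x)$. Taking $\bar g_k=2\delta_k$ proves the bias bound.

Let $M_k=1+\sup|D_k|$. By (9), $M_k\le\max(3,M_{k+1}/\epsilon)$, so $|D_1(0)|\le3\epsilon^{-K}$. Chebyshev's inequality now gives (i) and (ii). For (iii), boundedness and the lower bound on the variance give a conditional Berry–Esseen bound and the consistency of $\hat s$. Combining these with the lower bound in (11) gives the coverage.

In the setting of Remark 2, the same calculation holds with $g_k=0$. ∎

## Appendix D. Proof of Theorem 4

*Step 1: the gap is of second order.* Drop $k$, write $F=F_k^*$, and put hats on quantities computed from $\hat F$. The area used by $\hat F$ at level $t-\delta$ is at most that used by $F$ at level $t$, and conversely. Hence $|\hat\tau-\tau|\le\delta$. Since (6) can be written as $\max\{F,\min(F+r,\tau)\}$, this also gives

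$$
\sup_{z\ge y}|T\hat F(z)-TF(z)|\le\delta. \tag{12}
$$

We have $\xi,\hat\xi\ge b$ and $m\le1$. By (B1), $\tau\le1-\gamma^2$. We claim that, for a constant $C=C(\gamma,b)$,

$$
\sup_xg(x)\le C\delta\min(1,\delta/m). \tag{13}
$$

Since $g\le2\delta$, we may assume $\delta\le\gamma^2m/4$. Then $\hat\tau<1$, and $\hat F(y)+r-\hat\tau$ has the same sign as $F(y)+r-\tau$. So $\zeta$ and $\hat\zeta$ are either both zero or both positive.

For $t$ strictly between $\xi$ and $\hat\xi$, the numbers $F(y+t)-\tau$ and $\hat F(y+t)-\hat\tau$ lie on opposite sides of zero. Thus $|F(y+t)-\tau|\le2\delta$, and (B1) gives $|\hat\xi-\xi|\le2\delta/\gamma$.

If $\zeta>0$, the same argument gives $|F(y+t)+r-\tau|\le2\delta$ between $\zeta$ and $\hat\zeta$, and $|\hat\zeta-\zeta|\le2\delta/\gamma$. The upper bound on the density gives $\zeta\ge\gamma m$, and so $\hat\zeta\ge\gamma m/2$.

Let $\ell$ be the line of slope $\tau$ that supports $I_{TF}$ on $[\zeta,\xi]$, and put $N=I_F+\Psi-\ell$. Using $\Psi(t)\le b$ and $\Psi(t)\le rt$ in turn,

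$$
N(t)\le\int_\xi^t\{F(y+u)-\tau\}\,du,\qquad N(t)\le\int_\zeta^t\{F(y+u)+r-\tau\}\,du.
$$

So $N\le4\delta^2/\gamma$ on the closed interval between $\xi$ and $\hat\xi$. If $\zeta>0$, the same bound holds on the closed interval between $\zeta$ and $\hat\zeta$.

Now inspect the explicit certificates. If $\hat\sigma_x$ is the point mass at $x$, and $x\ge\xi$ or ($\zeta>0$ and $x\le\zeta$), then $g(x)=0$. In every other case $\hat\sigma_x$ is supported in the intervals just described. The function $\ell(t)/t$ is affine in $1/t$, and it is constant if $\zeta=0$. Its $\hat\sigma_x$-mean is therefore its value at $x$, which is at most $(TF)[x]$. It follows that

$$
g(x)\le\int\frac{N(t)}t\,\hat\sigma_x(dt)\le\frac{4\delta^2}{\gamma}\max\Big(\frac1b,\frac2{\gamma m}\Big).
$$

This proves (13). If $r=1$, then $m\ge1-\tau\ge\gamma^2$, which gives the last sentence of part (i).

*Step 2: asymptotic linearity.* By (11) and (13), $E\hat U-U=o_p(n^{-1/2})$.

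The functions $f_x(Y)$, $F[x]$ and $\kappa(x)$ are continuous in $x\in[0,\infty]$. The map $\phi\mapsto\int\phi\,d\sigma_x$ replaces $\phi$ by the constant $\phi(\xi)$ on $[0,\xi]$ when $\zeta=0$, and by an interpolant on $[\zeta,\xi]$ when $\zeta>0$. It is a contraction of $C[0,\infty]$. For fixed $\phi$, it is continuous in $(\zeta,\xi)$ within each of these two cases.

By (B2), Step 1 and backward induction in (9), $D_1(0)\to D$ whenever $\hat\pi_k\to\pi_k$ and $\delta_k\to0$ along the observed history. The law of $\bar L_k$ on $\{\bar A_{k-1}=\bar a_{k-1}\}$ is dominated by $P^a$, so this convergence holds in probability. Boundedness gives $E\{D_1(0)-D\}^2=o_p(1)$. Since $ED=U$ by (11), Chebyshev's inequality gives the stated expansion.

*Step 3: efficiency.* Let $dP_s=(1+sW)\,dP$, with $W$ bounded and of mean zero. All conditional laws change by $O(|s|)$ in total variation, uniformly over histories. By (7) and (12), each $F_k^*$ changes by $O(|s|)$ uniformly on $[y,\infty)$.

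Let $D^s$ be $D_1(0)$ evaluated at the nuisance functions of $P_s$, so that $E_{P_s}D^s=U(P_s)$. Apply (11) and (13) under $P$, with $\epsilon/2$ in place of $\epsilon$. By (B2) and dominated convergence, $E_PD^s-U(P)=o(s)$. Using the continuity shown in Step 2,

$$
U(P_s)-U(P)=sE_P(WD^s)+o(s)=sE_P\{W(D-U)\}+o(s).
$$

Bounded scores are dense in the nonparametric tangent space, so $D-U$ is the efficient influence function.

*Step 4: the lower bound.* We use a random-sign construction in the manner of Robins and Ritov (1997). Given $A_1=1$ and $L_1=l$, let $Y$ have density $1+v(l)$ on $[0,1/2]$ and $1-v(l)$ on $(1/2,1]$, where $|v|\le2\delta$. Given $A_1=0$, let $Y$ be uniform. These laws belong to the stated class. In (6), $\xi=\{2b/(1+v)\}^{1/2}\le1/4$, so

$$
U=\tfrac14E\{1+v(L_1)\}+(b/2)^{1/2}\,E\big[\{1+v(L_1)\}^{1/2}\big].
$$

Let $P_0$ be the law with $v=0$. Divide $[0,1]$ into $M$ equal cells. In each cell, independently, put $v=2\delta$ on a randomly chosen half and $v=-2\delta$ on the other half. All resulting laws have the same value of $U$. Because $\{(1+2\delta)^{1/2}+(1-2\delta)^{1/2}\}/2\le1-\delta^2/2$, this value is at most $U(P_0)-(b/8)^{1/2}\delta^2$.

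On the event that no two observations share a cell, the mixture of the $n$-sample laws coincides with $P_0^n$. Their total variation distance is therefore at most $n^2/(2M)$. Hence, for any estimator, the probabilities under $P_0$ and under the mixture of an error of at least $(b/32)^{1/2}\delta^2$ sum to at least $1-n^2/(2M)$. Letting $M\to\infty$ proves (ii). ∎
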